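\documentclass[draftclsnofoot,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Superpolynomial Solution Paths of Weighted BPDN for Every Near-Optimal Compressive RIP Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution of weighted Basis Pursuit De-Noising (BPDN) is piecewise affine in the regularization parameter, and homotopy (LARS--Lasso) solvers take one step per piece. We show by a deterministic analysis that no compressive matrix with a near-optimal Restricted Isometry Property (RIP) keeps the number of pieces polynomial for all sparse signals. Fix $\delta<1$ and $0<\varepsilon\le1/4$, and let $m$ be large. Let $A$ be any real $m\times n$ matrix with $n\ge3m/(1-\delta^2)$ and $\delta_{2k}\le\delta$ for some $k\ge m^{1-\varepsilon/2000}$. Then, for every support estimate of size at most $k$ and every weight in $[0,1]$, some signal with at most $m^{1/2+\varepsilon}$ nonzero entries outside the estimate has a path with at least $\exp((\log m)^{5/4})$ pieces. For a positive weight, $k\ge m^{1/2+\varepsilon}$ suffices if the coherence is at most $m^{-1/2+\varepsilon/2000}$. By a theorem of Donoho and Tsaig, the sparsity exponent $1/2$ cannot be lowered. The main tool prescribes the off-diagonal entries of a Schur complement of the given Gram matrix, to superpolynomial accuracy, merely by choosing which columns to eliminate.
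\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} Compressed Sensing (CS) \cite{CT,Donoho,FR}, a sparse signal $\widehat{\bm x}\in\mathbb R^n$ has to be recovered from
\begin{align}\label{model}
\bm b=A\widehat{\bm x}+\bm z,
\end{align}
where $A\in\mathbb R^{m\times n}$ has fewer rows than columns and $\bm z$ is noise. The standard deterministic hypothesis on $A$ is the Restricted Isometry Property (RIP). It can hold at sparsity levels within a logarithmic factor of $m$, and the sharp RIP condition for $\ell_1$-minimization is known \cite{CZ}.

Partially Known Support Information (PKSI), given as an estimate $K\subset[n]\triangleq\{1,\dots,n\}$ of the support, is commonly exploited through the weights $\bm w_i=w\in[0,1]$ for $i\in K$ and $\bm w_i=1$ for $i\notin K$ \cite{VL,FMSY,CLW}. The corresponding weighted Basis Pursuit De-Noising (BPDN) problem is
\begin{align}\label{bpdn}
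\min_{\bm x\in\mathbb R^n}\ \sum_{i=1}^n\bm w_i|\bm x_i|+\frac1{2\lambda}\|\bm b-A\bm x\|_2^2 .
\end{align}
For $K=\emptyset$ this is the Lasso. Lian \emph{et al.} \cite{Lian} analyzed \eqref{bpdn} in a stochastic setting. Wang and Wang \cite{WW} gave a deterministic counterpart, namely an error bound that holds for every $\lambda$, every signal and every matrix satisfying an RIP condition.

This paper asks whether a good matrix can also give a uniform guarantee on the cost of following the solution as $\lambda$ varies. The solution path is piecewise affine. The homotopy or LARS--Lasso method \cite{OPT,LARS}, and its weighted versions \cite{AR}, trace it one piece at a time. Donoho and Tsaig \cite{DT} proved that, for unit-norm columns with coherence $\mu$, the unweighted method recovers every $s$-sparse signal from noiseless data in $s$ steps if $s<(1+\mu^{-1})/2$. This covers sparsities up to about $\sqrt m$. The method remains fast in experiments far beyond that level. For Gaussian, Bernoulli and partial Fourier matrices, Ward \cite{Ward} reports at most $3m$ kinks, regardless of the signal.

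On the other hand, Mairal and Yu \cite{MY} built an ill-conditioned design with $p$ columns whose path has $(3^p+1)/2$ pieces, and G\"artner \emph{et al.} \cite{GJM} gave an exponential example for support vector machines. Such examples are fragile. Li and Singer \cite{LS} showed that, for an overdetermined design and a fixed response, a small Gaussian perturbation of the design makes the path polynomial with high probability. In CS the matrix is ours to choose, so one may hope that a well-chosen RIP matrix has short paths for all sparse signals.

The main contribution of this paper is that no near-optimal choice does. Consider any sufficiently underdetermined matrix with the RIP of order $2k$, where $k=m^{1-o(1)}$. Whatever the weight and the support estimate of size at most $k$, some signal with only $m^{1/2+\varepsilon}$ nonzero entries outside $K$ has a superpolynomial path (Theorem~\ref{thm1}). The theorem also covers, for $w>0$, matrices of near-optimal coherence with the RIP of order $2m^{1/2+\varepsilon}$. Hence the square-root range of Donoho and Tsaig is, up to a factor $m^{\varepsilon}$, the limit of any uniform polynomial guarantee for these matrices. Theorem~\ref{thm2} is an analogue for well-conditioned designs of full column rank.

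The difficulty is that a long path requires very accurate coincidences among inner products, while we may neither modify $A$ nor assume that it is random. Our only control over these inner products is the choice of the columns that are already active. A greedy choice gives polynomial accuracy. We then use this accuracy to turn other columns into fine correction terms. One round of this construction raises the accuracy almost to the fourth power and roughly cubes the number of columns involved. The superpolynomial bound comes from $4>3$.

\section{Notations and Preliminaries}
The columns of $A$ are $\bm a_1,\dots,\bm a_n$. Sets used as subscripts select subvectors and submatrices, $\bm 1_R$ is the indicator vector of $R$, and logarithms are natural. A \emph{pair} is a two-element set unless it is called ordered. A vector $\bm x$ solves \eqref{bpdn} if and only if $\bm c=A^T(\bm b-A\bm x)$ satisfies
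\begin{align}\label{kkt}
|\bm c_j|\le\lambda\bm w_j\ \text{ for all }j,\qquad \bm c_j=\lambda\bm w_j\sgn(\bm x_j)\ \text{ if }\bm x_j\ne0 .
\end{align}
All solutions have the same $A\bm x$. So the solution is unique if the columns with $|\bm c_j|=\lambda\bm w_j$ are linearly independent, and we then denote it by $\bm x^\sharp(\lambda)$.

\begin{definition}
The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ such that the spectrum of $A_V^TA_V$ lies in $[1-\delta,1+\delta]$ whenever $|V|\le k$.
\end{definition}

\begin{definition}
The path of \eqref{bpdn} \emph{switches $N$ times in $I$} if there are an index $j$ and points $\lambda_0<\dots<\lambda_N$ of the interval $I$ with the following properties. The solution is unique on $[\lambda_0,\lambda_N]$, and the numbers $\bm x_j^\sharp(\lambda_i)$ are alternately zero and nonzero, the nonzero ones having a common sign.
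\end{definition}

In this case $\bm x_j^\sharp$ rises and falls alternately. The path therefore has at least $N$ affine pieces, and the active set changes at least $N$ times.

\begin{definition}
Let $\kappa\ge1$ and $0<\varepsilon\le1$. A symmetric matrix $G\in\mathbb R^{p\times p}$ is \emph{$(\kappa,\varepsilon)$-admissible} if its spectrum lies in $[1/\kappa,\kappa]$ and
\begin{align}\label{adm}
\tau\triangleq\Big(\frac1{p^2}\sum_{i\ne j}G_{ij}^2\Big)^{1/2}\ge p^{-1+\varepsilon},\qquad
\frac1{p^2}\sum_{i\ne j}|G_{ij}|\ge p^{-\varepsilon/300}\,\tau .
\end{align}
\end{definition}

Whenever an admissible $G$ appears below, $p$ is assumed to be sufficiently large in terms of $\kappa$ and $\varepsilon$ only.

Given signs $\bm\sigma\in\{\pm1\}^p$, we border $G$ to a symmetric matrix $M$ indexed by $\{0\}\cup[p]$:
\begin{align*}
M_{ij}=G_{ij},\qquad M_{0i}=\tau\bm\sigma_i\quad(i,j\in[p]),\qquad M_{00}=0 .
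\end{align*}
The border will record how the optimality conditions depend on $\lambda$. \emph{Eliminating} a set $R\subset[p]$ means passing to the Schur complement
\begin{align*}
M^R_{ij}=M_{ij}-M_{iR}\,G_{RR}^{-1}\,M_{Rj}\qquad(i,j\notin R).
\end{align*}
Sets can be eliminated one after another. In particular,
\begin{align}\label{pivot}
M^{R\cup\{r\}}_{ij}=M^R_{ij}-M^R_{ir}M^R_{jr}/M^R_{rr}.
\end{align}
The block of $M^R$ on $[p]\setminus R$ is the inverse of a principal submatrix of $G^{-1}$. Hence this block and all its principal submatrices have spectrum in $[1/\kappa,\kappa]$. We write $M^R_e=M^R_{ij}$ for a pair $e=\{i,j\}$, and $\overline T=T\cup\{0\}$.

\begin{definition}
A set $T\subset[p]$ is \emph{$(\alpha,\eta)$-programmable} if, for all targets $\theta_e\in[-\alpha,\alpha]$ indexed by the pairs $e\subset\overline T$, there is a set $R\subset[p]\setminus T$ with $|M^R_e-\theta_e|\le\eta$ for all these pairs.
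\end{definition}

Subsets of a programmable set are programmable. The first lemma provides a programmable set with polynomial accuracy.

\begin{lemma}\label{coarse}
Let $G$ be $(\kappa,\varepsilon)$-admissible. There are signs $\bm\sigma$, a number $\alpha\in[p^{-1},p^{-1/4}]$ and an $(\alpha,\alpha^2)$-programmable set $T$ with $|T|\ge p^{\varepsilon/150}$.
\end{lemma}

\begin{remark}
Step 1 below uses dependent random choice \cite{FS}, and Step 3 is a perceptron-type greedy argument. Randomness serves only to select indices and signs. The matrix $G$ is fixed.
\end{remark}

\begin{IEEEproof}
Put $Y=8p^{\varepsilon/150}$ and $\alpha=\tau Y^{33}$. Let $H$ be $G$ with its diagonal set to zero. Its spectral norm is at most $\kappa$, so $\tau\le\kappa/\sqrt p$. Therefore
\begin{align}\label{sizes}p^{-1}\le\alpha\le p^{-1/4},\qquad \min\{p,\tau p\}\ge p^\varepsilon\ge Y^{149}.
\end{align}
Set $\xi_{ir}=H_{ir}/\tau$ and $\xi_{0r}=\bm\sigma_r$. The mean of $\xi_{ir}^2$ over $[p]^2$ equals $1$.

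\textbf{Step 1 (choice of $T$ and $\bm\sigma$)}: By \eqref{adm} and the Paley--Zygmund inequality, $|\xi_{ir}|\ge1/Y$ for at least $2p^2/Y$ ordered pairs $(i,r)\in[p]^2$. The set $D=\{r:\sum_{i=1}^p\xi_{ir}^2\le Yp\}$ omits at most $p/Y$ indices. Call $r$ a neighbor of $i$ if $r\in D$ and $|\xi_{ir}|\ge1/Y$. There are at least $p^2/Y$ such $(i,r)$. Call an ordered pair $(i,j)\in[p]^2$ poor if $i$ and $j$ have fewer than $p/Y^5$ common neighbors.

Choose $r_0\in[p]$ uniformly. Let $U$ be the set of all $i$ that have $r_0$ as a neighbor, and let $N_0$ be the number of poor pairs in $U^2$. Then $\mathbb E|U|^2\ge p^2/Y^2$ and $\mathbb EN_0\le p^2/Y^5$. Fix $r_0$ with $|U|^2-Y^3N_0/2\ge p^2/(2Y^2)$. Then
\begin{align*}
|U|\ge p/(2Y),\qquad N_0\le2|U|^2/Y^3 .
\end{align*}
Let $T$ consist of $\lfloor Y\rfloor$ independent uniform samples from $U$, and let $\bm\sigma$ be uniform and independent of them. There are at most $Y^2$ pairs $e=\{i,j\}$ in $\overline T$. Define
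\begin{align*}
\phi_e(r)=\xi_{ir}\xi_{jr},\qquad \langle g\rangle=\frac1p\sum_{r\in D}g(r).
\end{align*}
We claim that, with probability $1-O(1/Y)$, the samples are distinct and the following hold for all pairs $e\ne f$ in $\overline T$:
\begin{align}
&\langle|\phi_e|\rangle\ge Y^{-7},\label{p1}\\
&\max_{i,j\in T}|\xi_{ij}|\le Y^3,\qquad \sum_{i\in\overline T}\langle\xi_{i\cdot}^2\rangle\le Y^3,\qquad \sum_e\langle\phi_e^2\rangle\le Y^7,\label{p2}\\
&|\langle\phi_e\rangle|\le Y^{-10},\qquad |\langle\phi_e\sgn\phi_f\rangle|\le Y^{-10}.\label{p3}
\end{align}
The probability that two samples coincide or form a poor pair is $O(1/Y)$. If neither happens, \eqref{p1} holds, also for the pairs containing $0$.

For two different samples $i,j$ we have $\mathbb E\xi_{ij}^2\le4Y^2$ and $\mathbb E\langle\xi_{i\cdot}^2\rangle\le2Y$. For $r\in D$ we have $\mathbb E\xi_{ir}^2\le2Y^2$, so $\mathbb E\langle\phi_e^2\rangle\le4Y^4$. Markov's inequality gives \eqref{p2}.

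For \eqref{p3}, let $\psi=1$ or $\psi=\sgn\phi_f$. Write $e=\{i,j\}$, with $i\notin f$ in the second case. The vector $\bm g=(\xi_{jr}\psi(r)1_{r\in D})_r$ is independent of the row $\xi_{i\cdot}$, and $\mathbb E\|\bm g\|_2^2\le2Yp$. If $i$ is a sample, then
\begin{align*}
\mathbb E\langle\phi_e\psi\rangle^2\le\frac{\mathbb E\|H\bm g\|_2^2}{\tau^2p^2|U|}\le\frac{4\kappa^2Y^2}{(\tau p)^2}.
\end{align*}
If $i=0$, the expectation equals $\mathbb E\|\bm g\|_2^2/p^2\le2Y/p$. Both bounds are below $Y^{-30}$ by \eqref{sizes}. Markov's inequality and a union bound over at most $Y^4$ choices give \eqref{p3}. This proves the claim, and we fix such $T$ and $\bm\sigma$.

\textbf{Step 2 (every direction is available)}: Put $\bm\phi(r)=(\phi_e(r))_e$ and let $\bm y=(y_e)_e$ be a unit vector. Let $f$ maximize $|y_f|$, so that $|y_f|\ge1/Y$. The function $\chi=(1+\sgn(y_f)\sgn\phi_f)/2$ takes values in $[0,1]$. By \eqref{p1} and \eqref{p3},
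\begin{align*}
\langle(\bm y^T\bm\phi)_+\rangle\ge\langle\chi\,\bm y^T\bm\phi\rangle\ge|y_f|\big(Y^{-7}/2-Y^{-8}\big)\ge Y^{-8}/4 .
\end{align*}
Also $\langle(\bm y^T\bm\phi)^2\rangle\le Y^7$. By the Cauchy--Schwarz inequality, $\bm y^T\bm\phi(r)\ge Y^{-8}/8$ for at least $pY^{-23}/64\ge4pY^{-24}$ indices $r\in D$. By \eqref{p2}, at least $3pY^{-24}$ indices $r\in D$ therefore satisfy
\begin{align}\label{good}
\bm y^T\bm\phi(r)\ge2Y^{-9},\qquad \|\bm\xi(r)\|_2^2\le Y^{27},\quad\text{where }\bm\xi(r)=(\xi_{ir})_{i\in\overline T}.
\end{align}

\textbf{Step 3 (greedy elimination)}: Fix targets $\theta_e\in[-\alpha,\alpha]$. Start with $R=\emptyset$ and consider the error vector $\bm\Delta=((M^R_e-\theta_e)/\tau^2)_e$. Initially $\|\bm\Delta\|_2\le2Y^{34}/\tau$.

Suppose that $\|\bm\Delta\|_2>Y^{66}$, that $|R|\le pY^{-99}$, and that $\|\bm\xi(r)\|_2^2\le Y^{27}$ for all $r\in R$. For $r\notin R\cup T$ put $\bm\xi'(r)=(M^R_{ir}/\tau)_{i\in\overline T}$. The matrix $G_{[p]R}G_{RR}^{-1}$ has spectral norm at most $\kappa^2$, so
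\begin{align*}
\sum_{r\notin R\cup T}\|\bm\xi'(r)-\bm\xi(r)\|_2^2\le\kappa^4\sum_{r\in R}\|\bm\xi(r)\|_2^2\le pY^{-71}.
\end{align*}
Thus at most $pY^{-24}$ terms on the left exceed $Y^{-47}$. Moreover $|R\cup T|\le pY^{-24}$. Apply Step 2 to $\bm y=\bm\Delta/\|\bm\Delta\|_2$. It yields an index $r\notin R\cup T$ that satisfies \eqref{good} and $\|\bm\xi'(r)-\bm\xi(r)\|_2^2\le Y^{-47}$.

Let $\bm\phi'$ be the vector of pairwise products of the entries of $\bm\xi'(r)$. Then
\begin{align*}
\|\bm\phi'-\bm\phi(r)\|_2\le\big(\|\bm\xi(r)\|_2+\|\bm\xi'(r)\|_2\big)\|\bm\xi'(r)-\bm\xi(r)\|_2\le3Y^{-10}.
\end{align*}
By \eqref{pivot}, eliminating $r$ replaces $\bm\Delta$ with $\bm\Delta-\bm g$, where $\bm g=\bm\phi'/M^R_{rr}$. We have $\bm y^T\bm g\ge Y^{-10}$ and $\|\bm g\|_2\le Y^{28}$. Hence
\begin{align*}
\|\bm\Delta-\bm g\|_2^2\le\|\bm\Delta\|_2^2-2Y^{-10}\|\bm\Delta\|_2+Y^{56}\le\big(\|\bm\Delta\|_2-Y^{-10}/2\big)^2 .
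\end{align*}
By \eqref{sizes}, this can happen at most $4Y^{44}/\tau\le pY^{-99}$ times. So the assumption on $|R|$ never fails, and the process ends with $\|\bm\Delta\|_2\le Y^{66}$. At that point $|M^R_e-\theta_e|\le\tau^2Y^{66}=\alpha^2$ for every $e$.
\end{IEEEproof}

We next improve the accuracy. Let $X\subset\{0\}\cup[p]$, let $\mathcal E$ be a nonempty set of pairs in $X$, and let $0<\rho'<\rho<1$. Put
\begin{align*}
q=\big(1-1/(16\kappa^2)\big)^{1/2},\qquad \rho_\ell=\rho q^\ell ,
\end{align*}
and let $B$ be the least integer with $\rho_B\le\rho'$. Thus $B\le1+32\kappa^2\log(1/\rho')$.

A \emph{register} for $(X,\mathcal E,\rho,\rho')$ is a set $Z\subset[p]\setminus X$ of $2B|\mathcal E|$ indices, labeled by the triples $(e,\ell,\varsigma)$ with $e\in\mathcal E$, $0\le\ell<B$ and $\varsigma=\pm1$. If $r\in Z$ has the label $(\{i,j\},\ell,\varsigma)$ with $i<j$, its \emph{ideal entries} are $\rho_\ell$ at position $(i,r)$, $\varsigma\rho_\ell$ at position $(j,r)$, and $0$ at position $(l,r)$ for every other $l\in X$. Eliminating such an index corrects one ``digit'' of one entry.

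\begin{lemma}\label{digits}
Let $Z$ be a register for $(X,\mathcal E,\rho,\rho')$, and let $R\subset[p]$ be disjoint from $X\cup Z$. Assume that
\begin{itemize}
\item $|M^R_e-\theta_e|\le4\kappa\rho^2$ for given targets $\theta_e$, $e\in\mathcal E$;
\item the entries of $M^R_{XZ}$ are within $\eta_1$ of the ideal entries;
\item the off-diagonal entries of $M^R_{ZZ}$ have modulus at most $\eta_2$;
\end{itemize}
where
\begin{align}\label{regcond}
\eta_1+2\kappa|Z|\rho\,\eta_2\le\frac{\rho'}{8\kappa^2|Z|}.
\end{align}
Then some $W\subset Z$ satisfies $|M^{R\cup W}_e-\theta_e|\le4\kappa\rho'^2$ for all $e\in\mathcal E$, and $|M^{R\cup W}_e-M^R_e|\le4\kappa\rho^2$ for all other pairs $e\subset X$.
\end{lemma}

\begin{IEEEproof}
The entries of $M^R_{XZ}$ have modulus at most $2\rho$. So for every $W\subset Z$, $i\in X$ and $r\in Z\setminus W$,
\begin{align*}
|M^{R\cup W}_{ir}-M^R_{ir}|=|M^R_{iW}(M^R_{WW})^{-1}M^R_{Wr}|\le2\kappa|Z|\rho\,\eta_2 .
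\end{align*}
Whichever part of $Z$ has been eliminated, the entries between $X$ and the rest of $Z$ thus stay within $\rho'/(8\kappa^2|Z|)$ of the ideal ones. Recall that $\rho'<\rho_\ell$ for $\ell<B$. By \eqref{pivot}, eliminating the index $(e,\ell,\varsigma)$ therefore subtracts $\varsigma g\rho_\ell^2$ from the entry $e$, for some $g\in[1/(2\kappa),2\kappa]$. It changes the entry at any other pair in $X$ by at most $\rho_\ell^2/(4\kappa|Z|)$.

We treat the levels $\ell=0,\dots,B-1$ in order. Suppose that all errors on $\mathcal E$ have modulus at most $4\kappa\rho_\ell^2$ at the start of level $\ell$. For each $e\in\mathcal E$, eliminate $(e,\ell,\varsigma)$, where $\varsigma$ is the sign of the error at $e$ at the start of the level (either sign if this error is zero). This elimination alone leaves an error of modulus at most $(4\kappa-1/(2\kappa))\rho_\ell^2$ at $e$. The other eliminations of the level add at most $\rho_\ell^2/(4\kappa)$. The total is at most $4\kappa\rho_{\ell+1}^2$, which proves the first assertion by induction. An entry at a pair outside $\mathcal E$ moves by at most $\sum_\ell\rho_\ell^2/(4\kappa)\le4\kappa\rho^2$.
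\end{IEEEproof}

\begin{lemma}\label{boot}
There is a constant $C_\kappa$ with the following property. Let $T'$ be $(\alpha,\eta)$-programmable with $0<\eta\le\min\{\alpha^2,p^{-1/2}\}$, and let $d\ge1$ be an integer with
\begin{align*}
C_\kappa d^3\log^2(1/\eta)\le|T'|\le p^{1/1000}.
\end{align*}
Then every $T\subset T'$ with $|T|=d$ is $(\alpha,\eta^{3.96})$-programmable.
\end{lemma}

\begin{remark}
A single register roughly squares both the accuracy and the number of indices. That trade-off would not give a superpolynomial bound. The gain comes from using one register to prepare a second one. The entries \emph{inside} the second register, which are the most numerous, do not have to be refined.
\end{remark}

\begin{IEEEproof}
Let $\mathcal E_1$ be the set of all pairs in $\overline T$. Choose a register $Z_1\subset T'\setminus T$ for
\begin{align*}
(\overline T,\ \mathcal E_1,\ \eta^{0.995},\ \eta^{1.985}).
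\end{align*}
Let $\mathcal E_2$ consist of $\mathcal E_1$ and all pairs with one element in $\overline T$ and one in $Z_1$. Choose a register $Z_2\subset T'\setminus(T\cup Z_1)$ for
\begin{align*}
(\overline T\cup Z_1,\ \mathcal E_2,\ \eta^{0.5},\ \eta^{0.995}).
\end{align*}
We have $|Z_1|=O_\kappa(d^2\log(1/\eta))$ and $|Z_2|=O_\kappa(d^3\log^2(1/\eta))$, so both fit into $T'$. Note that
\begin{align}\label{slack}
|T'|^2\eta^{0.005}\le p^{-1/2000}.
\end{align}

Let targets $\theta_e\in[-\alpha,\alpha]$ be given on $\mathcal E_1$. Extend them by the ideal entries of the two registers, and by zero on all remaining pairs in $\overline{T'}$. All these values lie in $[-\alpha,\alpha]$ because $\eta^{0.5}\le\alpha$. Hence some $R\subset[p]\setminus T'$ attains all of them within $\eta$.

Apply Lemma~\ref{digits} to $Z_2$ with $\eta_1=\eta_2=\eta$. Condition \eqref{regcond} follows from \eqref{slack}. After this round the errors on $\mathcal E_2$ are at most $4\kappa\eta^{1.99}$, and the off-diagonal entries inside $Z_1$ have modulus at most $5\kappa\eta$.

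Now apply Lemma~\ref{digits} to $Z_1$ with $\eta_1=4\kappa\eta^{1.99}$ and $\eta_2=5\kappa\eta$. The errors on $\mathcal E_1$ are at most $4\kappa(\eta^{0.995})^2$, as required. Condition \eqref{regcond} reads
\begin{align*}
4\kappa\eta^{1.99}+10\kappa^2|Z_1|\eta^{1.995}\le\frac{\eta^{1.985}}{8\kappa^2|Z_1|},
\end{align*}
and it follows from \eqref{slack} as well. The final errors on $\mathcal E_1$ are at most $4\kappa\eta^{3.97}\le\eta^{3.96}$, and no index of $T$ has been eliminated.
\end{IEEEproof}

The next lemma describes the pattern that will be programmed.

\begin{lemma}\label{saw}
Let $L\ge2$ and $0<\alpha\le1/(8\kappa^2L)$. Put $h_\ell=\alpha^\ell/(4\kappa)^{\ell-1}$ and let $0<\eta\le h_L/(64\kappa^2)$. Index $\mathbb R^{2L}$ by $(\ell,\pm)$, $1\le\ell\le L$. Let $Q$ be symmetric with spectrum in $[1/\kappa,\kappa]$, and let $\bm f\in\mathbb R^{2L}$. Suppose that the off-diagonal entries of $Q$ and the entries of $\bm f$ are within $\eta$ of the symmetric pattern
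\begin{align}\label{pattern}
Q_{(\ell,+),(\ell+1,\pm)}=Q_{(\ell,-),(\ell+1,\pm)}=\mp\alpha,\qquad \bm f_{(1,\pm)}=\pm\alpha,
\end{align}
whose other entries are zero. Set $\bm\beta_{(1,\pm)}=0$, $\bm\beta_{(\ell,\pm)}=\mp2h_\ell$ for $\ell\ge2$, and
\begin{align}\label{qp}
\bm v(t)=\mathop{\arg\min}_{\bm v\ge0}\ \tfrac12\bm v^TQ\bm v-(\bm\beta+t\bm f)^T\bm v .
\end{align}
Then $\bm v_{(L,+)}(t)$ is alternately zero and positive along an increasing sequence of $2^{L-1}+1$ points of $[-1,1]$.
\end{lemma}

\begin{remark}
Doubling the number of oscillations by a tent map is familiar from the theory of ReLU networks \cite{Tel}, and the example in \cite{MY} is also recursive. Here the coupling must be symmetric, so each layer reacts back on the preceding one. The proof shows that this reaction is harmless.
\end{remark}

\begin{IEEEproof}
The map $\bm v(t)$ is continuous. For $|t|\le1$, optimality gives $\|\bm v\|_2\le\kappa\|\bm\beta+t\bm f\|_2$, so $\|\bm v\|_1\le4\kappa L\alpha\le1$. Write $v_\ell^\pm=\bm v_{(\ell,\pm)}$ and $v_{L+1}^\pm=0$, and let $Q_\ell^\pm$ be the corresponding diagonal entries of $Q$. Put
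\begin{align*}
s_\ell=v_\ell^++v_\ell^-,\qquad \tilde s_\ell=Q_\ell^+v_\ell^++Q_\ell^-v_\ell^-,\qquad y_1=\alpha t,\qquad y_{\ell+1}=\alpha s_\ell-2h_{\ell+1}.
\end{align*}
Then $\tilde s_\ell/\kappa\le s_\ell\le\kappa\tilde s_\ell$. The optimality conditions of \eqref{qp} are
\begin{align}\label{fix}
Q_\ell^\pm v_\ell^\pm=\big(\pm y_\ell+\alpha(v_{\ell+1}^+-v_{\ell+1}^-)+e_\ell^\pm\big)_+,
\end{align}
where the deviations from \eqref{pattern} contribute $|e_\ell^\pm|\le\eta(1+\|\bm v\|_1)\le2\eta$. Hence $|\tilde s_\ell-|y_\ell||\le2\alpha s_{\ell+1}+4\eta$. We claim that
\begin{align}\label{abs}
\big|\tilde s_\ell-|y_\ell|\big|\le\frac{\tilde s_\ell+h_\ell}{8\kappa^2}\qquad(1\le\ell\le L).
\end{align}
This is clear for $\ell=L$. If it holds for $\ell+1$, then $\tilde s_{\ell+1}\le2|y_{\ell+1}|+h_{\ell+1}$, and so
\begin{align*}
s_{\ell+1}\le\kappa(2\alpha s_\ell+5h_{\ell+1})\le2\alpha\kappa^2(\tilde s_\ell+h_\ell).
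\end{align*}
Since $4\alpha^2\kappa^2\le1/(16\kappa^2)$ and $4\eta\le h_\ell/(16\kappa^2)$, the claim follows for $\ell$.

If $y_\ell=0$, then \eqref{abs} gives $s_\ell\le h_\ell/(4\kappa)$, so $y_{\ell+1}\le-h_{\ell+1}$. If $|y_\ell|\ge h_\ell$, it gives $s_\ell\ge3h_\ell/(4\kappa)$, so $y_{\ell+1}\ge h_{\ell+1}$.

Suppose that $y_\ell$ alternates between values $\ge h_\ell$ and $\le-h_\ell$ along $2^{\ell-1}+1$ points. This is true for $\ell=1$, with $t=\pm1$. Insert a zero of $y_\ell$ between every two consecutive points. Then $y_{\ell+1}$ alternates between values $\ge h_{\ell+1}$ and $\le-h_{\ell+1}$ along $2^\ell+1$ points. For $\ell=L$ the assertion now follows from \eqref{fix}, because $2\eta<h_L$.
\end{IEEEproof}

Combining the four lemmas places this oscillation inside a BPDN path.

\begin{lemma}\label{embed}
Let $P\subset[n]\setminus K$ be a set of $p$ indices such that $G=A_P^TA_P$ is $(\kappa,\varepsilon)$-admissible. There are a set $S\subset P$ and signs $\bm\sigma_S$ with the following property. Suppose that $\bm u\in\mathbb R^n$ and $\bm z\in\mathbb R^m$ satisfy
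\begin{align}\label{cert}
A_S^T(A\bm u+\bm z)=\bm\sigma_S,\qquad |\bm a_j^T(A\bm u+\bm z)|<\bm w_j\quad(j\notin S).
\end{align}
Then, for every open interval $I$ containing $1$, there is a signal $\widehat{\bm x}$ supported in $S\cup\supp\bm u$ for which the path of \eqref{bpdn}, with the data \eqref{model}, switches at least $\exp((2\log p)^{5/4})$ times in $I$.
\end{lemma}

\begin{IEEEproof}
Identify $P$ with $[p]$ and take $\bm\sigma$ and $\alpha$ from Lemma~\ref{coarse}. Changing the signs of columns affects neither programmability nor the assertion. We may therefore assume that $\bm\sigma=\bm1$.

\textbf{Step 1 (superpolynomial accuracy)}: Let $L=\lceil(\log p)^{1.251}\rceil$ and let $J$ be the least integer with $3.96^J\ge4L$. Since $1.251\log3/\log3.96<0.999$, we have $3^J\le(\log p)^{0.999}$. For $0\le j\le J$ put
\begin{align*}
\eta_j=(\alpha^2)^{3.96^j},\qquad d_j=\Psi^{-1}(2L\Psi)^{3^{J-j}},\qquad\text{where }\Psi=\lceil\log p\rceil^3 .
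\end{align*}
Then $d_0=p^{o(1)}$, so Lemma~\ref{coarse} provides an $(\alpha,\eta_0)$-programmable set of size $d_0$. Moreover $\log(1/\eta_j)\le32L\log p$, so that
\begin{align*}
p^{1/1000}\ge d_j=\Psi^2d_{j+1}^3\ge C_\kappa d_{j+1}^3\log^2(1/\eta_j)\qquad(j<J).
\end{align*}
Applying Lemma~\ref{boot} $J$ times gives an $(\alpha,\eta_J)$-programmable set $T$ with $|T|=2L$ and $\eta_J\le p^{-2L}$.

Since $p^{-1}\le\alpha\le p^{-1/4}$, the numbers $\alpha$ and $\eta_J$ meet the requirements of Lemma~\ref{saw}. Hence there is a set $R\subset P\setminus T$ for which that lemma applies to
\begin{align*}
Q=M^R_{TT}=G_{TT}-G_{TR}G_{RR}^{-1}G_{RT},\qquad \bm f=M^R_{T0}=\tau(\bm1-G_{TR}G_{RR}^{-1}\bm1).
\end{align*}
We set $S=R\cup T$.

\textbf{Step 2 (the signal)}: Take $\bm\beta$ and $\bm v(t)$ from Lemma~\ref{saw}. Define $\bm d\in\mathbb R^T$ and $\bm g(t)\in\mathbb R^R$ by
\begin{align*}
\bm d=Q^{-1}\bm\beta,\qquad \bm g(t)=G_{RR}^{-1}\big(G_{RT}(\bm d-\bm v(t))+\tau t\bm1\big),
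\end{align*}
and extend $\bm d,\bm v(t),\bm g(t)$ by zeros to $\mathbb R^n$. For a small $\zeta>0$ and $|t|\le1$ put
\begin{align*}
\widehat{\bm x}=\bm u+\bm1_R+\zeta\bm d,\qquad \lambda(t)=1-\zeta\tau t,\qquad \bm x(t)=\bm1_R+\zeta\big(\bm g(t)+\bm v(t)\big).
\end{align*}
The vector $\bm c=A^T(\bm b-A\bm x(t))$ equals $A^T(A\bm u+\bm z)+\zeta A^TA(\bm d-\bm v(t)-\bm g(t))$. By \eqref{cert},
\begin{align*}
\bm c_R=\lambda(t)\bm1,\qquad \bm c_T=\lambda(t)\bm1+\zeta\big(\bm\beta+t\bm f-Q\bm v(t)\big).
\end{align*}
By \eqref{qp}, the last bracket is nonpositive and vanishes on the support of $\bm v(t)$. If $\zeta$ is small enough, then for all $|t|\le1$ we also have $0<\lambda(t)\in I$, $\bm x_R(t)>0$, $\bm c_T>0$ and $|\bm c_j|<\lambda(t)\bm w_j$ for $j\notin S$.

Thus \eqref{kkt} holds. Since $A_S$ is injective, $\bm x(t)$ is the unique solution at $\lambda(t)$. By Lemma~\ref{saw}, the path switches $2^{L-1}\ge\exp((2\log p)^{5/4})$ times.
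\end{IEEEproof}

The last lemma keeps all other columns inactive at the price of a few more nonzero entries in the signal. Its counting argument is of the kind used in \cite{CT,ZH}.

\begin{lemma}\label{sparsecert}
Let $0<\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. Suppose that the spectrum of $A_{K\cup V}^TA_{K\cup V}$ lies in $[1-\delta,1+\delta]$ whenever $|V|\le k$, and that $w>0$ or $K=\emptyset$. Let $p\ge25$ and $8\kappa p<k$. For every $S\subset[n]\setminus K$ with $|S|\le p$, all signs $\bm\sigma_S$ and every $\bm z$ with $\|\bm z\|_2\le1$, there is a vector $\bm u$ that satisfies \eqref{cert} and $|(S\cup\supp\bm u)\setminus K|\le8\kappa p$.
\end{lemma}

\begin{IEEEproof}
Minimize
\begin{align*}
\frac12\|A\bm u+\bm z\|_2^2-\bm\sigma_S^T\bm u_S+\frac12\sum_{j\notin K\cup S}|\bm u_j|
\end{align*}
over all $\bm u$ supported in a set $K\cup V$ with $S\subset V\subset[n]\setminus K$ and $|V|\le k$. These are finitely many strongly convex problems, so a minimizer $\bm u$ exists. Put $\bm\nu=A\bm u+\bm z$. For every such $V$ with $\supp\bm u\subset K\cup V$, optimality gives
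\begin{align}\label{rkkt}
A_K^T\bm\nu=\bm0,\qquad A_S^T\bm\nu=\bm\sigma_S,\qquad |\bm a_j^T\bm\nu|\le\tfrac12\quad(j\in V\setminus S).
\end{align}
In addition, $\bm a_j^T\bm\nu=-\frac12\sgn(\bm u_j)$ if $j\in V\setminus S$ and $\bm u_j\ne0$. Consequently
\begin{align*}
\|A\bm u\|_2^2-\|A\bm u\|_2\le\bm\nu^TA\bm u\le\sqrt p\,\|\bm u\|_2\le\sqrt{p/(1-\delta)}\,\|A\bm u\|_2 .
\end{align*}
Thus $\|\bm\nu\|_2\le\sqrt{p/(1-\delta)}+2\le\sqrt{2p/(1-\delta)}$.

Let $V'=\{j\notin K:|\bm a_j^T\bm\nu|\ge1/2\}$. Every $W\subset V'$ with $|W|\le k$ satisfies $|W|/4\le(1+\delta)\|\bm\nu\|_2^2\le2\kappa p$. Since $8\kappa p<k$, it follows that $|V'|\le8\kappa p$. The set $V'$ contains $(S\cup\supp\bm u)\setminus K$, so \eqref{rkkt} holds with $V=V'$. Outside $K\cup V'$ we have $|\bm a_j^T\bm\nu|<1/2$ by definition. This gives \eqref{cert}.
\end{IEEEproof}

\section{Main Results}

\begin{theorem}\label{thm1}
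Let $0<\delta<1$, $0<\varepsilon\le1/4$ and $\gamma=\varepsilon/2000$. There is a number $m_0=m_0(\delta,\varepsilon)$ with the following property. Let $A\in\mathbb R^{m\times n}$ satisfy
\begin{align*}
m\ge m_0,\qquad n\ge\frac{3m}{1-\delta^2},\qquad \delta_{2k}\le\delta .
\end{align*}
Let $K\subset[n]$ with $|K|\le k$, and let $w\in[0,1]$. Assume one of the following:
\begin{enumerate}
\item[(a)] $k\ge m^{1-\gamma}$;
\item[(b)] $k\ge m^{1/2+\varepsilon}$, $\ \max_{i\ne j}|\bm a_i^T\bm a_j|\le m^{-1/2+\gamma}$, and $w>0$.
\end{enumerate}
Then, for every $\bm z\in\mathbb R^m$ and every nonempty open interval $I\subset(\|\bm z\|_2,\infty)$, there is a signal $\widehat{\bm x}$ with
\begin{align*}
|\supp\widehat{\bm x}\setminus K|\le m^{1/2+\varepsilon}
\end{align*}
for which the path of \eqref{bpdn}, with the data \eqref{model}, switches at least $\exp((\log m)^{5/4})$ times in $I$. In particular, the path has at least that many affine pieces.
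\end{theorem}

\begin{theorem}\label{thm2}
Let $\kappa\ge1$, $0<\varepsilon\le1$ and $p\ge p_0(\kappa,\varepsilon)$. Let $A$ be any real matrix with $p$ columns such that $A^TA$ is $(\kappa,\varepsilon)$-admissible. Then there is a response $\bm b$ in the range of $A$ whose Lasso path has at least $\exp((\log p)^{5/4})$ affine pieces.
\end{theorem}

\begin{remark}[\textbf{Matrices Covered}]
Let $4m\le n\le m^C$ with $C$ fixed. Normalized Gaussian, Bernoulli and randomly subsampled Hadamard matrices have $\delta_{2k}\le1/2$ with high probability for $k$ of order $m/\log^4n$ \cite[Chs.~9 and 12]{FR}. Case (a) then applies to all $K$ and $w$ simultaneously. So for these matrices the empirical bound in \cite{Ward} fails for some signals, even if $3m$ is replaced by any polynomial in $n$. Case (a) will also apply to any explicit near-optimal construction that may be found. Case (b) covers, for small $\varepsilon$, the explicit matrices of Bourgain \emph{et al.} \cite{BDFKK}, after stacking their real and imaginary parts.
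\end{remark}

\begin{remark}[\textbf{Sharpness of the Exponents}]
Take $K=\emptyset$ and $\bm z=\bm0$. The Bernoulli matrices above have coherence $O(\sqrt{\log n/m})$ with high probability. By \cite{DT}, every signal of sparsity $s\le c\sqrt{m/\log n}$ is then recovered in $s$ homotopy steps. Hence the exponent $1/2$ in the conclusion of Theorem~\ref{thm1} cannot be lowered. Likewise, the exponent $-1$ in \eqref{adm} cannot be lowered. If $G$ has unit diagonal and off-diagonal entries of modulus at most $1/(4p)$, then $G^{-1}$ is diagonally dominant, and by \cite{Duan} no index ever leaves the active set.
\end{remark}

\begin{remark}[\textbf{Accuracy Versus Cost}]
The signals in Theorem~\ref{thm1} need not be hard to recover. In case (a) with $K=\emptyset$, the RIP order is $t$ times the sparsity with $t\to\infty$, so the condition $\delta<\sqrt{(t-1)/t}$ of \cite{CZ,WW} holds. For $\bm z=\bm0$ the path therefore ends at $\widehat{\bm x}$, although it takes superpolynomially many steps to get there.
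\end{remark}

\begin{remark}[\textbf{Scope}]
The bound is asymptotic, and the value of $m_0$ given by the proof is enormous. The signal depends on $A$ and $\bm z$, and the oscillations are tiny. The results thus concern exact path following and guarantees that are uniform over signals. They do not restrict approximate paths \cite{MY}, average-case behavior \cite{LS}, or other methods of solving \eqref{bpdn} at a fixed $\lambda$.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Put $\kappa=(1+\delta)/(1-\delta)$ and $p=\lfloor m^{1/2+\varepsilon}/(9\kappa)\rfloor$. For large $m$ we have $m^{1/2}\le p\le m^{3/4}$, and $8\kappa p<k$ in both cases. Below, $c$ denotes positive constants that depend only on $\delta$.

\textbf{Step 1 (reductions)}: Dividing $\bm b$, $\bm x$ and $\lambda$ by a point of $I$, we may assume that $1\in I$ and $\|\bm z\|_2\le1$.

Suppose that $w=0$, which is allowed only in case (a). Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $A_K$. Minimizing over $\bm x_K$ turns \eqref{bpdn} into the unweighted problem with matrix $\Pi A_{K^c}$ and noise $\Pi\bm z$, and $\bm x_K$ is uniquely determined by $\bm x_{K^c}$. The Gram matrix of any $k$ columns of $\Pi A_{K^c}$ is a Schur complement of the Gram matrix of at most $2k$ columns of $A$. Its spectrum thus lies in $[1-\delta,1+\delta]$. In this case we replace $(A,K,\bm z)$ by $(\Pi A_{K^c},\emptyset,\Pi\bm z)$.

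The hypotheses of Lemma~\ref{sparsecert} now hold for every $w$. Since $n>m$ and $\delta_{2k}<1$, we have $2k\le m$. So there are at least $n_0=\lceil2m/(1-\delta^2)\rceil$ columns outside $K$.

\textbf{Step 2 (many inner products are not too small)}: Take $n_0$ columns outside $K$, and let $F$ be their Gram matrix minus the identity. Put $\mu=m^{-1/2+\gamma}$. Call an entry of $F$ \emph{small} if it is off-diagonal and has modulus at most $\mu$.

In every row, the squares of the entries that are not small sum to at most $\delta^2$. In case (b) only the diagonal entry is concerned. In case (a), any $k$ entries of a row that include the diagonal one have squares summing to at most $\delta^2$. Since $(k-1)\mu^2>1$, fewer than $k$ entries of the row fail to be small, and the assertion follows.

The matrix $F$ has the eigenvalue $-1$ with multiplicity at least $n_0-m$. Hence the squares of its small entries sum to at least $n_0-m-n_0\delta^2\ge m$. We obtain
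\begin{align}\label{moments}
\sum_{i\ne j}|F_{ij}|\ge\frac m\mu,\qquad \sum_{i\ne j}F_{ij}^2\le n_0(n_0-1)\mu^2+n_0\delta^2\le2n_0(n_0-1)\mu^2 .
\end{align}

\textbf{Step 3 (an admissible submatrix)}: Choose a uniformly random set $P$ of $p$ of these columns, and put
\begin{align*}
X_1=\frac1{p^2}\sum_{i\ne j\in P}|F_{ij}|,\qquad X_2=\frac1{p^2}\sum_{i\ne j\in P}F_{ij}^2 .
\end{align*}
By \eqref{moments}, $\mathbb EX_1\ge\omega\triangleq cm^{-1/2-\gamma}$ and $\mathbb EX_2\le2\mu^2$. Hence some $P$ satisfies
\begin{align*}
X_1\ge\frac\omega2+\frac{\omega X_2}{4\mu^2}\ge\frac{\omega}{2\mu}\sqrt{X_2}.
\end{align*}
For $G=A_P^TA_P$ we have $\tau=\sqrt{X_2}\ge X_1\ge\omega/2$. Therefore, for large $m$,
\begin{align*}
p\tau\ge cm^{\varepsilon-\gamma}\ge m^{3\varepsilon/4}\ge p^\varepsilon,\qquad
\frac{X_1}\tau\ge cm^{-\varepsilon/1000}\ge m^{-\varepsilon/600}\ge p^{-\varepsilon/300}.
\end{align*}
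Since $p\le k$, the spectrum of $G$ lies in $[1-\delta,1+\delta]\subset[1/\kappa,\kappa]$. So $G$ is $(\kappa,\varepsilon)$-admissible.

\textbf{Step 4 (conclusion)}: Take $S$ and $\bm\sigma_S$ from Lemma~\ref{embed}, and then $\bm u$ from Lemma~\ref{sparsecert}. Lemma~\ref{embed} yields a signal with at most $8\kappa p\le m^{1/2+\varepsilon}$ nonzero entries outside $K$. Its path switches at least $\exp((2\log p)^{5/4})\ge\exp((\log m)^{5/4})$ times in $I$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
Apply Lemma~\ref{embed} with $P=[p]$, $K=\emptyset$ and $\bm z=\bm0$. Since $A^TA$ is invertible, there is a vector $\bm u$ for which $A^TA\bm u$ equals $\bm\sigma_S$ on $S$ and vanishes elsewhere. This vector satisfies \eqref{cert}.
\end{IEEEproof}

\section{Conclusion}
The RIP gives uniform guarantees for the accuracy of weighted BPDN. We have shown that a compressive matrix with a near-optimal RIP never gives a uniform polynomial bound on the length of its solution path, whatever the weight and the support estimate of size at most $k$. Long paths appear as soon as about $m^{1/2+\varepsilon}$ entries may lie outside the estimate. The argument is deterministic and rests on programming a Schur complement of the given Gram matrix.

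Two questions remain open here. The first is whether the bound can be raised to $\exp(m^c)$ for every such matrix. The second is whether the coherence assumption in case (b) can be dropped, which would cover all RIP orders between $m^{1/2+\varepsilon}$ and $m^{1-\gamma}$.

\begin{thebibliography}{99}
\bibitem{CT} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.
\bibitem{Donoho} D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{CZ} T.~T. Cai and A.~Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014.
\bibitem{VL} N.~Vaswani and W.~Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~9, 2010.
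\bibitem{FMSY} M.~P. Friedlander, H.~Mansour, R.~Saab, and \"O.~Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012.
\bibitem{CLW} W.~Chen and Y.~Li, ``Recovery of signals under the high order RIP condition via prior support information,'' arXiv:1603.03464, 2016.
\bibitem{Lian} L.~Lian, A.~Liu, and V.~K.~N. Lau, ``Weighted LASSO for sparse recovery with statistical prior support information,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~6, 2018.
\bibitem{WW} W.~Wang and J.~Wang, ``Deterministic analysis of weighted BPDN with partially known support information,'' arXiv preprint, Mar. 2019.
\bibitem{OPT} M.~R. Osborne, B.~Presnell, and B.~A. Turlach, ``A new approach to variable selection in least squares problems,'' \emph{IMA J. Numer. Anal.}, vol.~20, no.~3, 2000.
\bibitem{LARS} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani, ``Least angle regression,'' \emph{Ann. Statist.}, vol.~32, no.~2, 2004.
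\bibitem{AR} M.~S. Asif and J.~Romberg, ``Fast and accurate algorithms for re-weighted $\ell_1$-norm minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~23, 2013.
\bibitem{DT} D.~L. Donoho and Y.~Tsaig, ``Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~11, 2008.
\bibitem{Ward} R.~Ward, ``Compressed sensing with cross validation,'' arXiv:0803.1845, 2008.
\bibitem{MY} J.~Mairal and B.~Yu, ``Complexity analysis of the Lasso regularization path,'' in \emph{Proc. ICML}, 2012, arXiv:1205.0079.
\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria, ``An exponential lower bound on the complexity of regularization paths,'' \emph{J. Comput. Geom.}, vol.~3, no.~1, 2012.
\bibitem{LS} Y.~Li and Y.~Singer, ``The well tempered Lasso,'' in \emph{Proc. ICML}, 2018, arXiv:1806.03190.
\bibitem{FS} J.~Fox and B.~Sudakov, ``Dependent random choice,'' \emph{Random Structures Algorithms}, vol.~38, 2011.
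\bibitem{Tel} M.~Telgarsky, ``Representation benefits of deep feedforward networks,'' arXiv:1509.08101, 2015.
\bibitem{ZH} C.-H. Zhang and J.~Huang, ``The sparsity and bias of the Lasso selection in high-dimensional linear regression,'' \emph{Ann. Statist.}, vol.~36, no.~4, 2008.
\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol.~159, no.~1, 2011.
\bibitem{Duan} J.~Duan, C.~Soussen, D.~Brie, J.~Idier, and Y.-P. Wang, ``A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem,'' arXiv:1104.3792, 2011.
\end{thebibliography}

\end{document}
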